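# Near-Quadratic Algorithms for Counting and Sampling Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a DAG can be drawn exactly uniformly from a Markov equivalence class on $n$ vertices in expected time $O(n^2\log n)$, including the full cost of arithmetic. The size of the class can be approximated deterministically within a factor $1\pm\varepsilon$ in time $O(n^2\log(n/\varepsilon))$. It can be computed exactly with $O(n^2)$ operations on $O(n\log n)$-bit numbers, compared with $O(n^4)$ for the Clique-Picking algorithm. Under the Orthogonal Vectors hypothesis, the exponent 2 is optimal for sampling and for approximate counting, even on sparse graphs.

## 1 Introduction

A causal model is commonly given as a directed acyclic graph (DAG). Conditional independencies determine this DAG only up to its Markov equivalence class (MEC), which consists of all DAGs with the same skeleton and v-structures (Verma and Pearl 1990). The size of the class measures how much the data leave open, and uniform samples allow one to average over the remaining models. Both primitives are called repeatedly in, for instance, the design of interventions.

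The early algorithms for these tasks need exponential time in the worst case (He, Jia, and Yu 2015; Talvitie and Koivisto 2019; Ganian, Hamm, and Talvitie 2020). Wienöbst, Bannach, and Liśkiewicz (2021) proved that polynomial time suffices. On a chordal graph with $n$ vertices, $m$ edges and $k\le n$ maximal cliques, their Clique-Picking algorithm counts with $O(k^2(n+m))=O(n^4)$ operations. Their sampler needs a setup of $O(k^2nm)$ operations, which they later reduced to $O(n^4)$ (Wienöbst et al. 2023). Liu, He, and Guo (2025) accelerated the generation of subproblems by transferring information between root cliques, which helps most when $k$ is small.

Two costs remain in these methods. They list the subproblems arising from every clique of every subproblem, which can amount to a cubic number of items. They also compute with integers of up to $\Theta(n\log n)$ bits, even if only a sample is wanted.

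We remove both costs with an algorithm that we call *Clique-Balancing*. In the table, a *long* operation acts on $O(n\log n)$-bit numbers and a *word* operation on $O(\log n)$-bit numbers. After the setup, both samplers take expected linear time per sample.

| Task | Clique-Picking | Clique-Balancing |
|---|---|---|
| Setup for exactly uniform sampling | $O(n^4)$ long | $O(m+kn\log n)$ word |
| Counting within $1\pm\varepsilon$ | $O(n^4)$ long | $O((m+kn)\log(n/\varepsilon))$ word |
| Exact counting | $O(n^4)$ long | $O(m+kn)$ long |

We keep the decomposition by flowers and forbidden prefixes due to Wienöbst et al., but replace the table of subproblems by one weight per clique. The bottleneck is then to decide which separators contain which others, a task that resembles Boolean matrix multiplication. Our main observation is that the containments that are expensive to test contribute very little, so that they can be skipped.

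Two reductions show the limits of further progress. Sampling in time $O((n+m)^{2-\eta})$ would refute the Orthogonal Vectors hypothesis. Exact counting, measured in word operations, is at least as hard as triangle detection, for which no near-quadratic algorithm is known.

Section 2 fixes notation. Section 3 describes a sampler for arbitrary weights, and Section 4 shows how to choose them. Section 5 gives the algorithm, and Section 6 states the main theorems. The main text sketches the central arguments, and the appendix contains complete proofs.

## 2 Preliminaries

An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation in which the parents of each vertex form a clique. A vertex set is *ancestral* in an orientation if it contains the parents of all its members.

An MEC is represented by its CPDAG. The undirected edges of a CPDAG form a chordal graph whose AMOs correspond bijectively to the DAGs in the class (Andersson, Madigan, and Perlman 1997). We therefore fix a chordal graph $G$, not necessarily connected, with $n\ge2$ vertices, $m$ edges and $k$ maximal cliques. We write $N=\#\mathrm{AMO}(G)\le n!$.

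Number the vertices $1,\dots,n$ by maximum cardinality search, which always takes next a vertex with the most numbered neighbors. This needs linear time, and the set $S_v$ of smaller neighbors of $v$ is a clique (Tarjan and Yannakakis 1984). Put
$$K_v=S_v\cup\{v\},\qquad K_0=\emptyset,\qquad p(v)=\max(S_v\cup\{0\}).$$
These sets are stored as sorted lists.

Let $T$ be the tree on $\{0,\dots,n\}$ with root $0$ and parent function $p$. We call $K_u$ the *bag* of the node $u$. The edge between $v$ and $p(v)$ has the *label* $S_v=K_v\cap K_{p(v)}$. The nodes whose bags contain a vertex $x$ form a subtree with top node $x$. Hence a set contained in two bags is contained in all bags and labels between them (*running intersection*). For a subtree $U$, let $G_U$ be the subgraph induced by the union of its bags. By the Helly property of subtrees, every clique of $G_U$ lies in a bag of $U$.

*Time* refers to a RAM with $\Theta(\log n)$-bit words, on which a random word costs one step. We use floating-point numbers with $O(\log n)$-bit exponents. An operation on $b$-bit mantissas takes constant time for $b=O(\log n)$, and time $O(b)$ for $b\le n^{O(1)}$ (Knuth 1997, Section 4.3.3).

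## 3 Weighted Bags and AMOs

The edge between $v$ and $p(v)$ gives two *arcs*: $v{\downarrow}$ with head $v$, and $v{\uparrow}$ with head $p(v)$. Both have the label $S_v$. **Whenever an arc $e$ is fixed, $r$ denotes its head, $X$ its label, and $s=|X|$.**

**Definition 1.** The *flower* $F_e$ is the set of nodes reachable from $r$ along edges whose labels strictly contain $X$. For $u\in F_e$, an ordering of $K_u\setminus X$ is *admissible* if none of its prefixes equals, as a set, $S\setminus X$ for a label $S$ on the $r$–$u$ path. Let $\phi_e(u)$ be the number of admissible orderings. Given positive weights $y_0,\dots,y_n$, put
$$Z_e=\sum_{u\in F_e}\phi_e(u)\,y_u .$$

Note that $Z_e\ge y_r>0$.

**Algorithm 1.** Start with an empty list $\tau$, declare node $0$ used, and call $\mathtt{pick}(v{\downarrow})$ for each child $v$ of $0$. Then orient $G$ according to $\tau$. The procedure $\mathtt{pick}(e)$ is as follows.

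1. Choose $u\in F_e$ and an admissible ordering of $K_u\setminus X$, each such pair with probability $y_u/Z_e$.
2. Append the ordering to $\tau$ and declare $u$ used.
3. For each unused neighbor $t$ of $u$ in $T$, call $\mathtt{pick}$ on the arc from $u$ to $t$.

**Proposition 1.** *The runs of Algorithm 1 correspond bijectively to the AMOs of $G$. For each $v\ge1$, a run chooses $v$ exactly once and calls exactly one arc $e(v)\in\{v{\downarrow},v{\uparrow}\}$. Its probability is $\prod_{v=1}^n y_v/Z_{e(v)}$.*

Thus the probability of an AMO depends only on the directions in which the tree edges are crossed. If the two directions of every edge have the same total weight, the distribution is uniform.

**Definition 2.** The weights are *$\gamma$-balanced*, with values $z_1,\dots,z_n$, if $|z_v-Z_e|\le\gamma Z_e$ for all $v\ge1$ and both $e\in\{v{\downarrow},v{\uparrow}\}$.

Since the probabilities of the $N$ runs sum to one, we obtain:

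**Corollary 1.** *For $\gamma$-balanced weights with $\gamma<1$,*
$$(1-\gamma)^nN\ \le\ \prod_{v=1}^n \frac{z_v}{y_v}\ \le\ (1+\gamma)^nN.$$

## 4 Balancing the Weights with Cliques and Separators

We want to evaluate $Z_e$ without computing the numbers $\phi_e(u)$. For this we need to know which prefixes are forbidden. Let $\Lambda(u)=\{v\ge1: u\in F_{v\downarrow}\}$.

**Lemma 1.**

- (a) *$F_e$ is a subtree with top node $r$. It contains $F_{v\downarrow}$ and $F_{v\uparrow}$ for every $v\in F_e\setminus\{r\}$.*
- (b) *The sets $S_v$ with $v\in\Lambda(u)$ are distinct proper initial segments of the sorted list $K_u$.*
- (c) *Let $u\in F_e$. A node $v\in\Lambda(u)$ lies in $F_e\setminus\{r\}$ exactly if $S_v\supsetneq X$. The sets $S_v$ of these nodes are exactly the labels on the $r$–$u$ path that are contained in $K_u$.*
- (d) *All lists $\Lambda(u)$ and all flowers $F_{v\downarrow}$ can be computed in total time $O(n+m)$.*

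**Lemma 2.** *For $u\in F_e$, at least half of the orderings of $K_u\setminus X$ are admissible. Moreover $Z_e=A_e-B_e$, where*
$$A_e=\sum_{u\in F_e}(|K_u|-s)!\,y_u,\qquad B_e=\sum_{u\in F_e\setminus\{r\}}(|S_u|-s)!\,Z_{u\downarrow}.$$
*Consequently $A_e\le 2Z_e$ and $B_e\le Z_e$.*

The quotient $Z_e/y_r$ depends only on the weight ratios along edges whose labels are larger than $X$. We can therefore treat the edges by decreasing label size and choose each ratio $y_v/y_{p(v)}$ so that $Z_{v\downarrow}=Z_{v\uparrow}$. The inequality $B_e\le Z_e$ will ensure that the subtraction does not amplify earlier rounding errors.

**Example 1.** Let $G$ have the maximal cliques $\{1,2,3\}$, $\{2,3,4\}$ and $\{3,5\}$. The weights $(y_0,\dots,y_5)=(13,2,1,1,1,3)$ are $0$-balanced with $(z_1,\dots,z_5)=(13,2,1,1,3)$. For instance, $F_{5\uparrow}=\{3,4\}$ and
$$Z_{5\uparrow}=2!\,y_3+2!\,y_4-1!\,Z_{4\downarrow}=3=Z_{5\downarrow}.$$
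Corollary 1 gives $N=78/6=13$. ⋄

## 5 The Clique-Balancing Algorithm

The flowers of downward arcs are available by Lemma 1. If $S_v=K_{p(v)}$, then $F_{v\uparrow}=\{p(v)\}$. We call the remaining upward arcs *hard*.

**Lemma 3.** *There are at most $k$ hard arcs.*

Finding the flower of a hard arc directly may take $n$ subset tests of cost $n$ each. The algorithm finds only the part of the flower that matters numerically.

Let $\delta\le 1/(Cn^4)$ be a power of two, where $C$ is a sufficiently large absolute constant. Every floating-point operation has relative error at most $\delta$. For each arc, the algorithm stores a floating-point estimate $w_e$ of $Z_e/y_r$. These estimates *define* exact rational numbers, which the algorithm does not write out:
$$y_0=1,\qquad y_v=y_{p(v)}\frac{w_{v\uparrow}}{w_{v\downarrow}},\qquad z_v=w_{v\downarrow}\,y_v=w_{v\uparrow}\,y_{p(v)}.$$

For an arc $e$, let $R_e\supseteq F_e$ be the set of nodes reachable from $r$ by walking down edges with labels of size greater than $s$. For $u\in R_e$ define
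$$a_u=(|K_u|-s)!\,\frac{y_u}{y_r},\qquad b_u=(|S_u|-s)!\,\frac{z_u}{y_r}\quad(\text{the latter for }u\ne r).$$
These numbers refer to the current arc and depend only on estimates for larger labels. Their floating-point versions $\hat a_u,\hat b_u$ are computed top-down from $r$, with a table of rounded factorials and $O(1)$ operations per node.

**Algorithm 2 (Clique-Balancing).** Treat the nodes $v\ge1$ by non-increasing $|S_v|$.

1. For both $e\in\{v{\downarrow},v{\uparrow}\}$, let $F'_e=\mathtt{search}(e)$ if $e$ is hard, and $F'_e=F_e$ otherwise. Set
$$w_e\gets\sum_{u\in F'_e}\hat a_u-\sum_{u\in F'_e\setminus\{r\}}\hat b_u .$$
2. Let the *pointer* $q(v)$ be a node of $F'_{v\uparrow}$ with the largest value $\hat a$ for the arc $v{\uparrow}$. Store the list $K_{q(v)}\setminus S_v$.

The procedure $\mathtt{search}(e)$ is as follows.

1. Compute $R_e$ and the values $\hat a,\hat b$ on it. Let $Q$ consist of the nodes from which the pointers lead to $r$ without leaving $R_e$. View $Q$ as a tree with root $r$ and parent function $q$.
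2. Call $u\in Q\setminus\{r\}$ *heavy* if $\hat b_u\ge\delta\,\hat a_t$ for every proper ancestor $t$ of $u$ in $Q$. *Mark* the heavy nodes and their ancestors in $Q$ other than $r$.
3. Start with $F'_e=\{r\}$ and go through the marked nodes top-down in $Q$. Add $u$ to $F'_e$ if $q(u)\in F'_e$ and $X\subseteq S_u$.

**Lemma 4.** *For a hard arc $e$, the flower $F_e$ is contained in $Q$ and closed under taking ancestors in $Q$. The set $F'_e$ consists of $r$ and the marked nodes of $F_e$.*

Every omitted term is therefore tiny compared with another term of the same flower. This gives the accuracy of the algorithm.

**Proposition 2.** *The weights of Algorithm 2 are $\gamma$-balanced with $\gamma=O(n^3\delta)$. Every arc satisfies $\frac12\le w_e\le 3\,n!$ and*
$$\sum_{u\in F_e\setminus F'_e}(a_u+b_u)=O(n^2\delta)\,Z_e/y_r. \tag{1}$$

The next statement is the key to the run time.

**Proposition 3.** *After a linear-time preprocessing of $G$, each search takes $O(n)$ floating-point operations and $O(n\log(1/\delta))$ further steps.*

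*Sketch of Proof.* Let $g=|K_{q(u)}|-|S_u|$ and $d=|S_u|-s$. The test at $u$ can be done in time $O(1+\min(g,d))$. On the other hand, the terms grow by a factor $\binom{g+d}{d}/O(n^2)\ge2^{\min(g,d)}/O(n^2)$ from $u$ to $q(u)$. Along a path that starts at a heavy node, their total growth is $O(1/\delta)$. So the average test on such a path has logarithmic cost. ∎

Passing information along a tree of similar sets is also the idea behind the matrix multiplication algorithm of Björklund and Lingas (2001) for clustered data. Here no assumption on the input is needed, because the factorials force the relevant sets to be clustered.

## 6 The Complexity of Counting and Sampling

**Theorem 1.** *Let $G$ be chordal and $0<\varepsilon<1$.*

- (a) *A floating-point number $\tilde N$ with $|\tilde N-N|\le\varepsilon N$ can be computed deterministically in time $O((m+kn)\log(n/\varepsilon))$. For $\varepsilon\ge n^{-O(1)}$, the time is $O(m+kn\log n)$.*
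- (b) *$N$ can be computed exactly in time $O((m+kn)\log(nN))$.*
- (c) *$N$ can be computed exactly with $O(m+kn)$ arithmetic and bitwise operations on $O(n\log n)$-bit numbers.*

**Theorem 2.** *After a deterministic setup of time $O(m+kn\log n)$, independent and exactly uniform AMOs of a chordal graph can be drawn in expected time $O(n+m)$ each. In particular, given a CPDAG on $n$ vertices, a uniform member of its class can be drawn in expected total time $O(n^2\log n)$.*

*Sketch of Proof.* With $\delta=n^{-O(1)}$, Algorithm 1 is almost uniform, and a final rejection step removes the bias. Short numbers settle each random decision except with a polynomially small probability. In that rare case we can afford exact arithmetic. ∎

The Orthogonal Vectors problem asks whether two families of $h$ subsets of $[d]=\{1,\dots,d\}$ contain a disjoint pair, with one set from each family. The *OV hypothesis* says that no randomized algorithm solves it in time $O(h^{2-\eta}\operatorname{poly}(d))$ for a constant $\eta>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams 2005).

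**Theorem 3.**

- (a) *Assume the OV hypothesis and let $\eta>0$. No algorithm with expected time $O((n+m)^{2-\eta})$ samples AMOs of chordal graphs within total variation distance $1/3$ of uniform, or approximates their number within a factor $3$.*
- (b) *Triangle detection on $h$ vertices reduces in time $h^2(\log h)^{O(1)}$ to computing $\#\mathrm{AMO}$ for one chordal graph on $8h$ vertices.*

## 7 Conclusion

Uniform sampling from an MEC and approximating its size take near-quadratic time, and under the OV hypothesis this exponent is optimal. Exact counting takes a quadratic number of long operations. Its cost in word operations remains open: it lies between that of triangle detection and the bound $O(n^3\log n)$ from Theorem 1(b). We have not evaluated the algorithm experimentally.

# Appendix: Detailed Proofs

## Proofs of Section 3

The two auxiliary lemmas of this section adapt the decomposition of Wienöbst et al. (2021). We prove them because our bags need not be maximal cliques.

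Reordering an ancestral clique turns an AMO into an AMO. For a subtree $U$ and a subset $X$ of one of its bags, let $\mathrm{AMO}(U,X)$ be the set of AMOs of $G_U$ in which $X$ is ancestral. In this set we identify AMOs that differ only inside $X$.

**Lemma 5.** *Let $u\in U$, let $U_1,\dots,U_j$ be the components of $U-u$, and let $X_i$ be the label of the edge joining $u$ to $U_i$. Then restriction is a bijection $\mathrm{AMO}(U,K_u)\to\prod_i\mathrm{AMO}(U_i,X_i)$.*

*Proof.* The graph $G_{U_i}$ meets $K_u$ exactly in $X_i$. Each vertex of $G_U$ outside $K_u$ lies in exactly one $G_{U_i}$, together with all its neighbors in $G_U$. So restriction is well defined and injective.

Conversely, order $K_u$ arbitrarily and combine this order with one element of each $\mathrm{AMO}(U_i,X_i)$. No edge enters $K_u$, so a directed cycle would lie inside $K_u$ or inside one $G_{U_i}$, which is impossible. Every parent set is a subset of $K_u$ or a parent set in some $G_{U_i}$, and hence is a clique. ∎

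**Lemma 6.** *Let $e$ be an arc, $U\supseteq F_e$ a subtree, and $\alpha\in\mathrm{AMO}(U,X)$. There is exactly one $u\in F_e$ such that $K_u$ is ancestral and $\alpha$ orders $K_u\setminus X$ admissibly.*

*Proof.* If $K_u$ is ancestral, its order is inadmissible exactly if some label on the $r$–$u$ path is an ancestral subset of $K_u$.

*Existence.* Call $u\in F_e$ *open* if no label on the $r$–$u$ path is ancestral. Choose a largest ancestral set $Y$ such that $X\subseteq Y\subseteq K_u$ for some open $u$. Such a set exists, since $Y=X$ and $u=r$ qualify. If $Y=K_u$, we are done.

Otherwise, let $O\subseteq F_e$ be the set of nodes reachable from $u$ along labels that strictly contain $Y$. None of these labels is ancestral, because an ancestral one nearest to $u$ would lie in the bag of an open node and be larger than $Y$. So all nodes of $O$ are open.

Let $x$ be a source of the orientation induced on the nonempty set $W=\bigcup_{t\in O}K_t\setminus Y$, say $x\in K_t$ with $t\in O$. By maximality, $Y\cup\{x\}$ is not ancestral, so $x$ has a parent $x'\notin Y$. All vertices of $Y$ are parents of $x$ as well. Hence $Y\cup\{x,x'\}$ is a clique and lies in a bag $K_{t'}$. All labels between $t$ and $t'$ contain $Y\cup\{x\}$. Thus $t'\in O$ and $x'\in W$, contradicting the choice of $x$.

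*Uniqueness.* Suppose that $u\ne u'$ both qualify. The set $Y=K_u\cap K_{u'}$ is ancestral and is contained in every label of the $u$–$u'$ path. Each edge of this path lies on the $r$–$u$ path or on the $r$–$u'$ path, so by admissibility its label is not $Y$.

Choose a vertex outside $Y$ from each of these labels. Consecutive choices share a bag, so $G_U-Y$ contains a path between the disjoint sets $K_u\setminus Y$ and $K_{u'}\setminus Y$. A shortest such path is induced. Since both bags are ancestral, its first edge points forward and its last edge points backward. Some vertex on it then has two nonadjacent parents, a contradiction. ∎

**Proof of Proposition 1.** Consider a call $\mathtt{pick}(e)$, and let $U$ be the component of unused nodes that contains $r$. Say that the call is *proper* if every tree edge leaving $U$ has a label contained in $X$. We show by induction on $|U|$:

(∗) A proper call chooses each node of $U$ once and recursively calls one arc of each edge of $U$. It appends an ordering of the vertices of $G_U-X$, and its runs correspond bijectively to $\mathrm{AMO}(U,X)$.

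Properness gives $F_e\subseteq U$. By Lemma 6, an element of $\mathrm{AMO}(U,X)$ is uniquely described by a node $u\in F_e$, an admissible ordering of $K_u\setminus X$, and an element of $\mathrm{AMO}(U,K_u)$. Every such triple occurs, since an ancestral clique can be reordered freely. Lemma 5 splits the last entry into elements of the sets $\mathrm{AMO}(U_i,X_i)$.

The recursive calls are proper. Indeed, an edge leaving $U_i$ either leads to $u$ and has the label $X_i$, or it leaves $U$. In the second case its label lies in $X\subseteq K_u$ and in a bag of $U_i$, and hence in $X_i$. This proves (∗).

The initial calls are proper, and Lemma 5 with $U=T$ and $u=0$ completes the bijection. Multiplying the probabilities of the choices gives the formula. ∎

## Proofs of Section 4

**Proof of Lemma 1.** (a) If $r\ne0$, then $S_r$ does not strictly contain $X$: for a downward arc $S_r=X$, and for an upward arc $r\in X\setminus S_r$. So $r$ is the top node. For $v\in F_e\setminus\{r\}$ we have $v,p(v)\in F_e$ and $S_v\supsetneq X$, which gives both inclusions.

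(b) Let $v\in\Lambda(u)$. Then $v$ is $u$ or an ancestor of $u$, and $S_v\subseteq K_u$. Any $x\in K_u$ with $x<v$ is an ancestor of $u$ above $v$, so $x\in S_v$ by running intersection. Hence $S_v=\{x\in K_u:x<v\}$, and this set omits $u$. If $v<v'$ both lie in $\Lambda(u)$, then $v'\in F_{v\downarrow}\setminus\{v\}$, so $S_v\subsetneq S_{v'}$.

(c) If $v\in\Lambda(u)$ lies strictly below $r$, then $v\in F_e\setminus\{r\}$ and $S_v\supsetneq X$. Otherwise $r\in F_{v\downarrow}$, so $S_v\subseteq S_r$, and $S_v$ does not strictly contain $X$. In the first case $S_v$ is a label on the $r$–$u$ path contained in $K_u$.

Conversely, let $S\subseteq K_u$ be a label on that path, and let $v$ be the lowest node on the path with $S_v=S$. All labels between $v$ and $u$ contain $S$ and differ from it. So $v\in\Lambda(u)$.

(d) For $u\ge1$ we have $\Lambda(u)=\{u\}\cup\{v\in\Lambda(p(u)):S_v\subsetneq S_u\}$. Compute the length of the common prefix of $S_u$ and $K_{p(u)}$. By (b), each containment is then decided by comparing sizes. We scan $\Lambda(p(u))$ in increasing order and stop at the first failure. This costs $O(|K_u|)$, and $\sum_u|K_u|=n+m$. Inverting the lists yields the flowers, each in increasing and hence top-down order. ∎

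**Proof of Lemma 2.** By Lemma 1(b,c), each forbidden prefix is a nonempty proper initial segment of the sorted list $K_u\setminus X$. There is none if $|K_u\setminus X|\le1$. Otherwise each contains the smallest element and omits the largest. So every ordering that places the largest element before the smallest is admissible.

The forbidden prefixes form a chain. Classify the inadmissible orderings by their longest forbidden prefix $S_v\setminus X$. This prefix may be ordered arbitrarily. The rest must be an ordering of $K_u\setminus S_v$ that avoids the longer members of the chain. By Lemma 1(c), this means that it is admissible for $v{\downarrow}$. Therefore
$$(|K_u|-s)!=\phi_e(u)+\sum_{v\in\Lambda(u)\cap(F_e\setminus\{r\})}(|S_v|-s)!\,\phi_{v\downarrow}(u).$$
Multiply by $y_u$ and sum over $u\in F_e$. Since $F_{v\downarrow}\subseteq F_e$, this gives $A_e=Z_e+B_e$. The first part gives $A_e\le2Z_e$, and so $B_e\le Z_e$. ∎

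## Proofs of Section 5

**Proof of Lemma 3.** The arc $1{\uparrow}$ is not hard. Let $v\ge2$ and suppose that $K_{v-1}$ is not a maximal clique. Some vertex $x\ge v$ is then adjacent to all of $K_{v-1}$, so the numbering rule gives $|S_v|\ge|K_{v-1}|=|S_{v-1}|+1$. When $v-1$ was chosen, $v$ had at most $|S_{v-1}|$ numbered neighbors. Hence $p(v)=v-1$ and $S_v=K_{v-1}$. So $v{\uparrow}$ can be hard only if $K_{v-1}$ is a maximal clique, and the bags are pairwise distinct. ∎

**Proof of Lemma 4.** If $u\in R_e\setminus\{r\}$ and $X\subseteq S_u$, then all labels on the $r$–$u$ path contain $X$ and are larger than $X$. So $u\in F_e$. Thus $F'_e\subseteq F_e$ for all arcs, and in particular $q(v)\in F_{v\uparrow}$.

We claim that, for every arc $e$, the pointers lead from any $u\in F_e$ to $r$ inside $F_e$. We use induction on decreasing label size. For $u\ne r$ we have $q(u)\in F_{u\uparrow}\subseteq F_e$. By induction, the pointers lead from $q(u)$ to $p(u)$ inside $F_{u\uparrow}$. Repeating the argument from $p(u)$, we reach $r$.

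This proves the first statement of the lemma. It follows by top-down induction in $Q$ that every marked node of $F_e$ is added to $F'_e$. ∎

**Proof of Proposition 2.** We first allow unbounded exponents. We show by induction on decreasing $s$ that
$$|w_e-Z|\le\gamma_sZ,\qquad\text{where } Z=Z_e/y_r\ \text{ and }\ \gamma_s=C_0(n-s)n^2\delta .$$
Here $C_0$ is an absolute constant, and $C$ is chosen large compared with $C_0$, so that $\gamma_0\le\frac12$. Since $Z\ge1$, the claim implies $w_e\ge\frac12$. In particular, all ratios used by the algorithm are positive.

Assume the claim for all labels larger than $s$. For $u\in R_e\setminus\{r\}$ it gives
$$a_u=\frac{|K_u|-s}{w_{u\downarrow}}\,b_u\le 2n\,b_u. \tag{2}$$
There are three sources of error.

*Earlier estimates.* By Lemma 2, $\sum_{F_e}a_u=A_e/y_r\le2Z$. The sum $\sum_{F_e\setminus\{r\}}b_u$ differs from $B_e/y_r$ by at most $\gamma_{s+1}B_e/y_r\le\gamma_{s+1}Z$. So this sum is also at most $2Z$, and the difference of the two sums is within $\gamma_{s+1}Z$ of $Z$.

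*Rounding.* Each $\hat a_u$ and $\hat b_u$ results from stored values and small integers by $O(n)$ multiplications and divisions. Each of the two sums has at most $n+1$ positive terms. The terms and the sums thus have relative error $O(n\delta)$. Including the final subtraction, rounding changes $w_e$ by $O(n\delta)Z$.

*Omitted terms.* By Lemma 4, a node $u\in F_e\setminus F'_e$ lies in $Q$ and is not heavy, and its ancestors in $Q$ lie in $F_e$. So $b_u\le2\delta a_t\le4\delta Z$ for some $t\in F_e$. Together with (2), this proves (1).

The total error is at most $(\gamma_{s+1}+O(n^2\delta))Z$, with a hidden constant independent of $C_0$. This completes the induction, and the weights are $\gamma$-balanced for $\gamma=\gamma_0$.

For the upper bound on $w_e$, call $\mathtt{pick}(e)$ when only the tail of $e$ is used. This call is proper. By (∗), it has at most $n!$ runs, whose probabilities differ by a factor of at most $\big(\frac{1+\gamma}{1-\gamma}\big)^n\le2$. So each run has probability at least $1/(2\,n!)$. Some run begins by choosing $r$ and a fixed ordering, a step of probability $y_r/Z_e$. Hence $Z\le2\,n!$ and $w_e\le3\,n!$.

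All computed products thus lie between $2^{-O(n^2\log n)}$ and $2^{O(n^2\log n)}$. We only use $\log(1/\delta)=O(n\log n)$, so exponents of $O(\log n)$ bits suffice. ∎

**Proof of Proposition 3.** Apart from the subset tests, a search consists of a constant number of traversals of trees with at most $n+1$ nodes. For a marked node $u$, put
$$g_u=|K_{q(u)}|-|S_u|,\qquad d_u=|S_u|-s,\qquad c_u=\min(g_u,d_u).$$

*One test takes time $O(1+c_u)$.* We use the cheaper of two methods.

The test is made only if $q(u)\in F'_e$, so $X\subseteq K_{q(u)}$ is known. The first method checks that no element of the stored list $K_{q(u)}\setminus S_u$ belongs to $X$. With an indicator array for $X$, built once per search, this takes time $O(1+g_u)$.

The second method is the jumping technique of Landau and Vishkin (1989). Concatenate all sorted lists $S_v$. After linear-time preprocessing, the longest common prefix of any two suffixes of this string can be found in constant time (Kärkkäinen, Sanders, and Burkhardt 2006; Bender and Farach-Colton 2000). Since $X$ is one of the lists, we can match it greedily as a subsequence of $S_u$: jump over the common prefix of the remaining parts, skip one element of $S_u$, and repeat. We have $X\subseteq S_u$ exactly if $X$ is exhausted after at most $d_u$ skips. This takes time $O(1+d_u)$.

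*The terms grow along pointers.* The estimate $w_{u\uparrow}$ is at most a rounded sum of at most $n$ terms $\hat a$, of which the one for $q(u)$ is largest. Hence $w_{u\uparrow}\le2n\,g_u!\,y_{q(u)}/y_{p(u)}$, that is, $z_u\le2n\,g_u!\,y_{q(u)}$. For the current arc we obtain
$$\frac{a_{q(u)}}{b_u}=\frac{(g_u+d_u)!\;y_{q(u)}}{d_u!\;z_u}\ \ge\ \frac1{2n}\binom{g_u+d_u}{d_u}\ \ge\ \frac{2^{c_u}}{2n}. \tag{3}$$
This holds whether or not $X\subseteq S_u$.

*Summing the costs.* Take the heavy nodes one at a time. From each one that is not yet covered, follow the pointers and stop just before $r$ or a covered node. This partitions the marked nodes into paths $u_1,\dots,u_j$ with $u_1$ heavy and $u_{i+1}=q(u_i)$. Let $t=q(u_j)$. Heaviness, (2) and (3) give
$$\frac2\delta\,b_{u_1}\ \ge\ a_t\ \ge\ b_{u_1}\prod_{i=1}^j\frac{2^{c_{u_i}}}{4n^2}.$$
So $\sum_i c_{u_i}\le j\log_2(4n^2)+\log_2(2/\delta)=O(j\log(1/\delta))$. The paths contain at most $n$ nodes in total. ∎

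## Proofs of Section 6

**Proof of Theorem 1.** By Lemma 1(d), the arcs that are not hard take $O(n+m)$ operations in total. By Lemma 3 and Proposition 3, Algorithm 2 therefore needs $O(m+kn)$ floating-point operations and $O(m+kn\log(1/\delta))$ further steps.

(a) We may assume $\varepsilon\ge1/(4\,n!)$, since at this accuracy rounding already gives $N$. Take $\delta=\Theta(\varepsilon/n^4)$ with a small enough constant, and return the rounded product of the numbers $w_{v\downarrow}=z_v/y_v$. Corollary 1 and Proposition 2 give the accuracy. The mantissas have $O(\log(n/\varepsilon))$ bits, which gives both time bounds.

(b) Compute $\tilde N$ with $\varepsilon=\frac12$. Repeat with $\varepsilon=1/(8\tilde N)\le1/(4N)$ and round to the nearest integer.

(c) Take $\varepsilon=1/(4\,n!)$. Store each $S_v$ as an $n$-bit mask, which takes $O(n+m)$ operations. In place of a search, test $X\subseteq S_u$ for every $u\in R_e\setminus\{r\}$ with one bitwise conjunction. This finds $F_e$ with $O(n)$ operations, and Proposition 2 holds with no omitted terms. ∎

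**Proof of Theorem 2.** Rejecting forbidden orderings follows Wienöbst et al. (2023). Falling back on exact arithmetic only when needed is an idea of Denise and Zimmermann (1999).

*Precision.* If $\log(1/\delta)=O(\log n)$, every $w_e$ is a rational number of $O(n\log n)$ bits. All flowers and the exact values of all $y_u$, $A_e$ and $Z_e$ can then be computed in polynomial time from the definitions and Lemma 2. So there is an absolute constant $c\ge1$ such that each exact computation and exact draw below takes expected time $O(n^c)$. Run Algorithm 2 with $\delta=\Theta(n^{-c-4})$. This takes time $O(m+kn\log n)$.

*Uniformity.* A *round* runs Algorithm 1 and accepts its output with probability
$$\rho=\prod_{v=1}^n\frac{Z_{e(v)}}{\max(Z_{v\downarrow},Z_{v\uparrow})}.$$
By Proposition 1, every AMO is produced and accepted with the same probability $\prod_v y_v/\max(Z_{v\downarrow},Z_{v\uparrow})$. The first accepted output is therefore uniform.

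By Proposition 2, $\rho\ge1-2n\gamma\ge1-\theta$ for a fixed power of two $\theta=O(n^4\delta)$ with $\theta\le\frac12$. So the expected number of rounds is at most two. To decide acceptance, accept at once with probability $1-\theta$. Otherwise compute $\rho$ exactly and accept with probability $(\rho-1+\theta)/\theta$. The expected cost is $O(1+\theta n^c)=O(1)$.

*Drawing a node.* For an arc $e$, consider the distribution $\mu(u)=a_u/\sum_{t\in F_e}a_t$ on $F_e$. Normalize the values $\hat a_u$ on $F'_e$ and extend them by zero. By (1), the result approximates every $\mu(u)$ within $O(n^2\delta)$. Subtract this error bound, round down to multiples of $\delta$, and replace negative values by zero. This gives $\mu'\le\mu$, supported on $F'_e$, with missing mass $\beta=1-\sum_u\mu'(u)=O(n^3\delta)$.

During the setup, build an alias table (Vose 1991) for $\mu'$ and one extra outcome of probability $\beta$. In integer arithmetic the table is exact, is built in time $O(|F'_e|)$, and yields a draw in expected constant time. All tables together cost $O(m+kn)$. If the extra outcome occurs, compute $\mu$ exactly and draw from $(\mu-\mu')/\beta$. This samples exactly from $\mu$ in expected time $O(1+\beta n^c)=O(1)$.

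*Implementing $\mathtt{pick}$.* Draw $u$ from $\mu$ and a uniform ordering of $K_u\setminus X$, and repeat until the ordering is admissible. Each pair is proposed with probability $y_u/A_e$, so the accepted pair has the required distribution.

By Lemma 1(b,c), a nonempty prefix is forbidden exactly if its union with $X$ is an initial segment of $K_u$ whose size is $|S_v|$ for some $v\in\Lambda(u)$. A subset of $K_u$ is an initial segment exactly if its largest rank in $K_u$ equals its size. One scan therefore checks all prefixes, and a trial with node $u$ takes expected time $O(1+|K_u|)$.

By Lemma 2, a trial succeeds with probability at least $\frac12$, and the accepted node equals $u$ with probability at least $\mu(u)/2$. The expected cost of a call, without its recursive calls, is thus $O(1+\mathbb E|K_u|)$ for the *accepted* node $u$. Each node $u\ge1$ is accepted exactly once per round, so a round takes expected time $O(n+m)$. ∎

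For the lower bounds we use split graphs. Such a graph consists of a clique $K$ and pairwise nonadjacent *outer* vertices, and it is chordal.

**Lemma 7.** *The AMOs of a split graph correspond bijectively to the following choices:*

1. *a linear order of $K$;*
2. *outer vertices $x_1,\dots,x_\ell$, with $\ell\ge0$, whose neighborhoods $Y_1,\dots,Y_\ell$ are prefixes of this order and satisfy $\emptyset=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_\ell$;*
3. *for each $i$, a nonempty final segment of $Y_i\setminus Y_{i-1}$ as the set of children of $x_i$.*

*All other outer vertices are sinks.*

*Proof.* An AMO orders $K$ linearly. Let $x$ be an outer vertex that is not a sink. By acyclicity, its children form a final segment of its neighborhood. All vertices of $K$ before its last child are parents of that child, and so are adjacent to $x$. The neighborhood of $x$ is thus a prefix. Two outer vertices cannot share a child. Hence these prefixes are distinct, and the children of $x_i$ lie outside $Y_{i-1}$.

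Conversely, given the choices, insert each $x_i$ just before its first child and put the other outer vertices last. This is a topological ordering. A vertex of $K$ has at most one outer parent, which is adjacent to all its other parents. The parents of an outer vertex lie in $K$. ∎

**Proof of Theorem 3.** Let $D_1,\dots,D_4$ be ordered sets of size $d$, disjoint from each other and from $[d]$. Pad each set $A$ of the first family to a set $A^+$ of size $d$ with an initial part of $D_1$. Pad each set $B$ of the second family to $B^+$ in the same way with $D_2$. Then $A^+\cap B^+=A\cap B$.

(a) We may assume that $\eta\le1$, that $d\ge2$, and that neither family repeats a set. Let $K=[d]\cup D_1\cup\dots\cup D_4$, $\kappa=5d$ and $M=\kappa^7$. For all $A$, $B$ and $i\in[d]$, form

- the *left set* $A^+\cup\{\text{first $i$ elements of }D_3\}$, and
- the *right set* $K\setminus(B^+\cup\{\text{first $i$ elements of }D_4\})$.

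Make each of these sets the neighborhood of $M$ outer vertices. The graph has size $h\operatorname{poly}(d)$. Left sets are smaller than right sets, and a left set of $A$ lies in a right set of $B$ exactly if $A\cap B=\emptyset$.

Call an AMO *mixed* if its chain in Lemma 7 contains both a left and a right set. Fix an order of $K$ and one side. Each of the $d$ set sizes on that side offers at most $1+M\kappa$ choices. So the number of AMOs that are not mixed is at most
$$2\,\kappa!\,(1+M\kappa)^d\le2\,(2\kappa^6M)^d=2\,(2/\kappa)^dM^{2d}<M^{2d}/10 .$$
Without a disjoint pair, no AMO is mixed and $N<M^{2d}/10$. With a disjoint pair, there is a chain of $2d$ sets. Then $N\ge M^{2d}$, and more than $9/10$ of all AMOs are mixed.

An approximation within a factor $3$ distinguishes these cases. So does a constant number of samples, since in the second case each is mixed with probability above $1/2$. By Markov's inequality, the run can be stopped after a constant multiple of its expected time. Orthogonal Vectors would thus be solved in time $O(h^{2-\eta}\operatorname{poly}(d))$.

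(b) Let $H$ be a graph on $[h]$ with neighborhoods $\Gamma(i)$. Put $d=2h$ and
$$A_i=\Gamma(i)\cup\{h+i\},\qquad B_j=\Gamma(j)\cup\{h+i: i\in[h]\setminus\Gamma(j)\}.$$
Then $A_i\cap B_j=\emptyset$ exactly if $ij$ is an edge that lies in no triangle. So $H$ is triangle-free exactly if the number $I$ of such ordered pairs $(i,j)$ is $2|E(H)|$.

Take the clique $K=[d]\cup D_1\cup D_2$. Add an outer vertex with neighborhood $A_i^+$ for each $i$, and one with neighborhood $K\setminus B_j^+$ for each $j$. The graph has $8h$ vertices. These neighborhoods have sizes $d$ and $2d$, so Lemma 7 gives
$$N=(3d)!+3hd\cdot d!\,(2d)!+I\,d^2\,(d!)^3 .$$
It remains to compare $N$ with the value of this expression at $I=2|E(H)|$. That value is computed with $O(h)$ additions and multiplications by small integers, on numbers of $O(h\log h)$ bits. ∎
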